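# Optimal Approximation of Reciprocal-Geometric-Margin Norms in Multi-Class Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how well the class-pair geometric margins of a multi-class linear classifier can be maximized in polynomial time. For $c$ classes there are $c(c-1)/2$ margins, and minimizing the $\ell_p$-norm of their reciprocals is a non-convex problem. The existing convex approximation has a ratio that depends on the unknown optimum, and we show that this ratio is unbounded already for three classes. We prove that the set of achievable reciprocal margins is nevertheless convex up to the factor $c-1$. The proof yields a polynomial-time algorithm with ratio $(1+\epsilon)(c-1)^{1/p}$ on every separable data set. Unless P = NP, the exponent $1/p$ is optimal. For the soft-margin model, the optimal exponent is $2/p$. More generally, in both models we find the best polynomial-time ratio, up to a factor $c^{\epsilon}$, for every norm that treats the class pairs symmetrically.

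**Keywords:** Support vector machine, Multi-class classification, Geometric margin maximization, Approximation algorithm, Effective resistance

## 1 Introduction

The binary support vector machine (SVM) (Cortes and Vapnik (1995)) finds the separating hyperplane farthest from the training instances. This distance is a quotient: the functional margin divided by the norm of the weight vector. Rescaling the classifier fixes the numerator at 1, and a convex problem remains.

With $c\ge3$ classes, a linear classifier has one such quotient for each class pair, and one rescaling cannot fix all the numerators. All-together SVMs (Weston and Watkins (1999); Crammer and Singer (2002)) impose a common lower bound on the functional margins and penalize the weights. More recent methods aimed at the smallest class-pair margin (Nakayama et al (2020); Hao et al (2023)) also use a common functional scale.

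Tatsumi et al (2010) and Tatsumi and Tanino (2014) instead took the true geometric margins as objectives. Their model is the multi-objective multi-class SVM (MMSVM). They showed that prescribed lower bounds on the margins are second-order cone constraints. Choosing these $c(c-1)/2$ bounds well is the difficult part, and the usual scalarizations, which would make this choice, are non-convex. Later work therefore used convex substitutes (Kusunoki and Tatsumi (2018, 2019); Matsugi et al (2018)).

The closest study to ours is Kusunoki and Tatsumi (2023). They bounded the generalization error in terms of the sum of reciprocal margins, and proposed minimizing the $\ell_p$-norm of these reciprocals. Their convex substitute, RGMNSVM, has approximation ratio $\theta^{1/p}$, where $\theta$ is the spread of the functional margins of an optimal classifier. A ratio of order $c^{2/p}$ follows from maximizing only the smallest margin. To our knowledge, no better bound in terms of $c$ was known, nor any hardness result.

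This paper settles the approximability of these problems. First, we show that the achievable reciprocal margins of the hard-margin model form a set that is convex up to the factor $c-1$. The idea is to regard a dual certificate of infeasibility as an electrical network on the classes. Next, we derive an algorithm with ratio $(1+\epsilon)(c-1)^{1/p}$, and an algorithm for arbitrary symmetric norms. Finally, we prove matching hardness results. For soft margins, they show that no polynomial-time method has a substantially better worst-case ratio than maximizing the smallest margin. Table 1 summarizes the results. It includes the largest-$q$ norm used by Kusunoki and Tatsumi (2019).

**Table 1:** Best polynomial-time ratios, up to a factor $c^\epsilon$ for any $\epsilon>0$, if P ≠ NP. The function $\varphi$ is given in Definition 1.

| Norm | Hard margin | Soft margin |
|---|---|---|
| $\ell_p$ | $c^{1/p}$ | $c^{2/p}$ |
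| Sum of the $q$ largest entries | $\min\{q,c\}$ | $q$ |
| Any symmetric norm | $\max_k \varphi(ck)/\varphi(k)$ | $\varphi(c(c-1)/2)$ |

Section 2 defines the problems. Section 3 proves the near-convexity theorem, and Section 4 presents the algorithms. Section 5 proves the hardness results and shows that the ratio of RGMNSVM is unbounded. Section 6 gives concluding remarks.

## 2 Multi-objective Multi-class Support Vector Machine

### 2.1 Class-pair Geometric Margins

We use the models of Kusunoki and Tatsumi (2023). The training instances are $(x_1,y_1),\dots,(x_m,y_m)\in\mathbf Q^n\times\{1,\dots,c\}$, and every class occurs. A classifier $W=(w_y,b_y)_{y=1}^c$ assigns to $x$ a label maximizing $w_y^\top x+b_y$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1_y$ for the $y$-th unit vector of $\mathbf R^c$.

Let $E$ be the set of the $\bar c=c(c-1)/2$ class pairs, each with an arbitrary orientation. For $e=(y,y')$, put $v_e=w_y-w_{y'}$ and $d_e=b_y-b_{y'}$. Let $Z_e$ index the instances of classes $y$ and $y'$, with signs $y_i^e=+1$ and $y_i^e=-1$, respectively. We call $y_i^e(v_e^\top x_i+d_e)$ the *signed score* of instance $i$. The functional margin and the reciprocal geometric margin are

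$$
s_e(W)=\min_{i\in Z_e}y_i^e(v_e^\top x_i+d_e),\qquad r_e(W)=\frac{\|v_e\|}{s_e(W)},
$$

where $r_e$ is defined when $s_e>0$. We call $W$ *separating* if every $s_e(W)$ is positive. The hard-margin MMSVM minimizes the vector $r(W)=(r_e(W))_{e\in E}$ over separating classifiers.

Adding the signed scores of two instances with opposite signs gives $s_e\le\|v_e\|\max_i\|x_i\|$. Hence every separating classifier satisfies

$$
v_e\ne0,\qquad r_e(W)\ge B_0:=1/\max_i\|x_i\|_1. \tag{1}
$$

The soft-margin model has a further vector $\xi_e=(\xi_{ei})_{i\in Z_e}$ for each pair. Its objectives are

$$
\tilde r_e(W,\xi)=\frac{\|(\lambda v_e,\xi_e)\|}{\tilde s_e},\qquad \tilde s_e=\min_{i\in Z_e}y_i^e(v_e^\top x_i+d_e+\xi_{ei}),
$$

and a solution is feasible if every $\tilde s_e$ is positive. The parameter $\lambda>0$ can be absorbed by rescaling the inputs, so we take $\lambda=1$.

### 2.2 Scalarization by Symmetric Norms

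**Definition 1 (Symmetric norm)** A norm $N$ on $\mathbf R^E$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Let $\varphi(k)$ be the norm of a 0–1 vector with $\min\{k,\bar c\}$ ones. We normalize $\varphi(1)=1$ and define

$$
\Lambda=\max_{k\ge1}\frac{\varphi(ck)}{\varphi(k)}.
$$

A symmetric norm is monotone on nonnegative vectors. The function $\varphi$ is nondecreasing, and the triangle inequality gives

$$
\varphi(k')\le\lceil k'/k\rceil\,\varphi(k). \tag{2}
$$

Since $\varphi(ck)$ is constant for $k\ge\lfloor c/2\rfloor$, the maximum defining $\Lambda$ is attained at some $k\le\lfloor c/2\rfloor$. For $c\ge3$, the $\ell_p$-norm has $\Lambda=c^{1/p}$, and the sum of the $q$ largest absolute entries has $\Lambda=\min\{q,c\}$.

**Definition 2 (Approximation ratio)** Fix a symmetric norm $N$ for each $c$. Let OPT be the infimum of $N(r(W))$ over separating classifiers. An algorithm has *ratio* $\alpha$ if, on every separable training set, it returns a rational separating classifier with $N(r(W))\le\alpha\,\mathrm{OPT}$. For the soft-margin model we use $\tilde r$ and allow all training sets.

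Running times are measured in the bit model. On separable data, the linear system $s_e(W)\ge1$, $e\in E$, has a solution of polynomial bit length. Thus $\log(\mathrm{OPT}/B_0)$ is polynomially bounded.

## 3 Near-convexity of the Achievable Margins

The $\bar c$ numerators $\|v_e\|$ are distances among only $c$ points. In this section, we use this fact to limit the non-convexity of the hard-margin model.

### 3.1 Effective Resistances

For $e=(y,y')$, let $\chi_e=\mathbf 1_y-\mathbf 1_{y'}$. Given weights $\beta_e\ge0$, define

$$
\Delta=\sum_{e\in E}\beta_e\chi_e\chi_e^\top,\qquad \tau_e=\beta_e\,\chi_e^\top\Delta^+\chi_e, \tag{3}
$$

where $\Delta^+$ is the pseudoinverse. In the network with conductances $\beta$, the number $\tau_e$ is the conductance of $e$ times its effective resistance. These numbers are familiar from graph sparsification (Spielman and Srivastava (2011)). The next lemma combines the identity of Foster (1949) with a metric form of the usual cut bound on resistance.

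**Lemma 1** *We have $0\le\tau_e\le1$ and $\sum_e\tau_e\le c-1$. Moreover, for every classifier and every $e\in E$,*

$$
\beta_e\|v_e\|\le\tau_e\sum_{f\in E}\beta_f\|v_f\|.
$$

*Proof* We have $\sum_e\tau_e=\operatorname{tr}(\Delta\Delta^+)=\operatorname{rank}\Delta\le c-1$. For $h=\Delta^+\chi_e$, the inequality $\beta_e(\chi_e^\top h)^2\le h^\top\Delta h=\chi_e^\top h$ gives $\tau_e\le1$.

For the last assertion, we may assume that $\beta_e>0$ and $v_e\ne0$. Then $\chi_e$ lies in the range of $\Delta$. By the Cauchy–Schwarz inequality, every $h\in\mathbf R^c$ satisfies

$$
\beta_e(\chi_e^\top h)^2\le\tau_e\,h^\top\Delta h=\tau_e\sum_f\beta_f(\chi_f^\top h)^2.
$$

For $e=(y,y')$, take $h_j=\min\{\|w_j-w_{y'}\|,\|v_e\|\}$. Then $\chi_e^\top h=\|v_e\|$. Each $|\chi_f^\top h|$ is at most $\|v_e\|$, and it is at most $\|v_f\|$ by the triangle inequality. So $(\chi_f^\top h)^2\le\|v_e\|\|v_f\|$, and division by $\|v_e\|$ finishes the proof. □

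### 3.2 A Test for Target Margins

As in Tatsumi and Tanino (2014), we can test whether given margins are achievable. The new point is that a failed test gives an inequality in which the lengths $\|v_e\|$ no longer appear.

**Lemma 2** *Given a positive vector $\rho\in\mathbf Q^E$ and a rational $\epsilon\in(0,1)$, one can obtain one of the following outcomes in time polynomial in the input length and $1/\epsilon$.*

- *Success: a separating classifier $W$ with $r(W)\le(1+\epsilon)\rho$.*
- *Failure: a rational vector $\tau\in[0,1]^E$ with $\sum_e\tau_e\le c-1$ such that every separating classifier $W$ satisfies*

$$
\sum_{e\in E}\tau_e\left(\frac{r_e(W)}{\rho_e}\right)^p\ge1\quad\text{for all }p>0, \tag{4}
$$

$$
\sum_{e:\ \rho_e<2r_e(W)}\tau_e\ge\frac12. \tag{5}
$$

*Proof* We first replace the Euclidean norm by a polyhedral norm, using a simple version of the construction of Ben-Tal and Nemirovski (2001). Let $J=\lceil n/\epsilon\rceil$ and

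$$
\psi(a,b)=\max_{j=0,\dots,J}\frac{(J^2-j^2)|a|+2Jj|b|}{J^2+j^2}.
$$

The coefficient vectors are unit vectors with angles $2\arctan(j/J)$. These angles run from $0$ to $\pi/2$ in steps of at most $2/J$. Hence $\cos(1/J)\|(a,b)\|\le\psi(a,b)\le\|(a,b)\|$.

For $x\in\mathbf R^n$, put $t_1=|x_1|$, $t_l=\psi(t_{l-1},x_l)$ and $\|x\|_\circ=t_n$. Since $\cos^n(1/J)\ge1-\epsilon/2\ge1/(1+\epsilon)$, we have

$$
\|x\|_\circ\le\|x\|\le(1+\epsilon)\|x\|_\circ.
$$

As $\psi$ is nondecreasing in $|a|$, the epigraph of $\|\cdot\|_\circ$ is described by $O(nJ)$ homogeneous linear inequalities with auxiliary variables $t_l$.

Now consider the linear system

$$
\sigma_e\le s_e(W),\qquad \ell_e\ge\|v_e\|_\circ,\qquad \rho_e\sigma_e-\ell_e\ge1\qquad(e\in E). \tag{6}
$$

A solution gives a success. Suppose that there is none. Only the last group of inequalities is inhomogeneous, so its Farkas multipliers $\beta_e\ge0$ are not all zero. They are computable in polynomial time, and $\sum_e\beta_e(\rho_e\sigma_e-\ell_e)\le0$ holds whenever the first two groups hold. Taking $\sigma_e=s_e(W)$ and $\ell_e=\|v_e\|$, we obtain

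$$
\sum_e\beta_e\rho_es_e(W)\le\sum_e\beta_e\|v_e\|\quad\text{for every }W. \tag{7}
$$

We return the vector $\tau$ defined by (3).

Let $W$ be separating, and put $\pi_e=\beta_e\|v_e\|/\sum_f\beta_f\|v_f\|$. This is a probability vector. Lemma 1 gives $\pi_e\le\tau_e$, and (7) says that $\sum_e\pi_e\rho_e/r_e(W)\le1$. Jensen's inequality for $x\mapsto x^{-p}$ now gives (4), and Markov's inequality gives (5). □

Inequality (4) is linear in the numbers $r_e(W)^p$. This leads to the following theorem.

**Theorem 3** *Let $W_1,\dots,W_J$ be separating classifiers, and let $(\mu_j)$ be a probability vector. For all $p>0$ and $\epsilon>0$, there is a separating classifier $W$ such that*

$$
r_e(W)^p\le(1+\epsilon)(c-1)\sum_{j=1}^J\mu_j\,r_e(W_j)^p\quad\text{for every }e\in E.
$$

*Proof* Choose rational $\rho_e$ with $\rho_e^p$ strictly larger than, and arbitrarily close to, $(c-1)\sum_j\mu_jr_e(W_j)^p$. If the test failed, averaging (4) over the $W_j$ would give $1<\sum_e\tau_e/(c-1)\le1$. So it succeeds at every accuracy. □

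We show in Section 5.3 that the factor $c-1$ has the right order.

## 4 Approximate Solutions in Polynomial Time

### 4.1 The $\ell_p$-norm

A failed test tells us which targets to relax. Thus we can follow the familiar scheme of either finding a solution or generating a cut (Carr et al (2000)). We combine the cuts by multiplicative weights (Arora et al (2012)).

Fix a rational $p\ge1$ and a rational $\epsilon\in(0,1)$, and put $\eta=\epsilon^2/\bar c$. Given a budget $B$, start with $\omega_e=1$ for all $e$. Repeat the following steps at most $T=\lceil c\,\epsilon^{-3}\ln c\rceil$ times.

1. Let $u_e$ be $\omega_e/\|\omega\|_1$, rounded up to a multiple of $\epsilon/\bar c$.
2. Let $\rho_e$ be the least number $B(1+\epsilon)^j$, $j\in\mathbf Z$, that is at least $Bu_e^{1/p}$.
3. Apply Lemma 2. On success, return the classifier. On failure, multiply each $\omega_e$ by $1+\eta\tau_e/u_e$.

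We run this procedure for $B=B_0,(1+\epsilon)B_0,(1+\epsilon)^2B_0,\dots$ until a classifier is returned.

**Theorem 4** *For each fixed rational $p\ge1$, the hard-margin problem with the $\ell_p$-norm has a deterministic algorithm with ratio*

$$
(1+\epsilon)(c-1)^{1/p}
$$

*whose running time is polynomial in the input length and $1/\epsilon$.*

*Proof* Since $\sum_eu_e\le1+\epsilon$, a classifier returned at budget $B$ satisfies $\|r\|_p\le(1+\epsilon)^3B$.

Suppose that $B>(1+\epsilon)^2(c-1)^{1/p}\mathrm{OPT}$. We claim that some test succeeds. Choose a separating classifier whose vector $r$ satisfies $B^p\ge(1+\epsilon)^2(c-1)\|r\|_p^p$, and put $\mu_e=r_e^p/\|r\|_p^p$.

Consider a failed test. Since $\omega_e/u_e\le\|\omega\|_1$, the update increases $\ln\|\omega\|_1$ by at most $\eta(c-1)$. On the other hand, (4) and $\rho_e^p\ge B^pu_e$ give

$$
\sum_e\mu_e\frac{\tau_e}{u_e}\ge\frac{B^p}{\|r\|_p^p}\ge(1+\epsilon)^2(c-1).
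$$

We have $\eta\tau_e/u_e\le\epsilon$, and $\ln(1+x)\ge x/(1+\epsilon)$ on $[0,\epsilon]$. So the update increases $\sum_e\mu_e\ln\omega_e$ by at least $\eta(1+\epsilon)(c-1)$. After $T$ failures we would have

$$
T\eta(1+\epsilon)(c-1)\le\sum_e\mu_e\ln\omega_e\le\ln\|\omega\|_1\le\ln\bar c+T\eta(c-1).
$$

This gives $T\le\frac12c\,\epsilon^{-3}\ln\bar c<c\,\epsilon^{-3}\ln c$, a contradiction.

By (1), $B_0\le\mathrm{OPT}$. The algorithm therefore stops at a budget of at most $(1+\epsilon)^3(c-1)^{1/p}\mathrm{OPT}$, after polynomially many budgets. Its ratio is at most $(1+\epsilon)^6(c-1)^{1/p}$, and we rescale $\epsilon$.

Because of the rounding, the bit lengths of $u$ and $\rho$ have a polynomial bound that does not depend on the iteration. The same then holds for $\tau$. Each $\omega_e$ is a product of at most $T$ rationals of polynomial length, so the total time is polynomial. □

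The same guarantee holds for the weighted objective $\|(\alpha_er_e)_e\|_p$ with positive rational weights. It suffices to test the targets $\rho_e/\alpha_e$ and to start from the budget $B_0\min_e\alpha_e$.

### 4.2 General Symmetric Norms

**Theorem 5** *Suppose that the values $\varphi(k)$ can be computed within a factor 2 in time polynomial in $c$. Then the hard-margin problem with the norm $N$ has a polynomial-time algorithm with ratio $O(\Lambda\log^2c)$.*

*Proof* Let $H=\sum_{k=1}^{\bar c}1/k$. For a budget $B$, start with $u_e=1/\bar c$ for all $e$. In each iteration, put $k_e=\lceil1/u_e\rceil$ and choose a rational $\rho_e$, depending only on $B$ and $k_e$, with

$$
2B/\varphi(k_e)\le\rho_e\le8B/\varphi(k_e).
$$

Apply Lemma 2 with $\epsilon=1/2$. On success, return the classifier. On failure, add $\tau/\bar c$ to $u$. We allow $\lfloor2\bar cH\rfloor+1$ iterations for each of the budgets $B_0,2B_0,4B_0,\dots$.

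First, we bound the norm of a returned classifier. At each test, $\sum_eu_e\le1+2H(c-1)\le2Hc$. Hence at most $4Hc\,2^j$ pairs have $2^j\le k_e<2^{j+1}$. By (2), the part of $\rho$ supported on these pairs has norm at most

$$
8B\lceil4H\rceil\frac{\varphi(c2^j)}{\varphi(2^j)}\le8\lceil4H\rceil\Lambda B.
$$

There are $O(\log c)$ values of $j$. So the returned classifier has $N(r)=O(\Lambda B\log^2c)$.

Next, we show that every budget $B>\mathrm{OPT}$ leads to success. Take a separating classifier with $N(r)\le B$, and number the pairs so that $r_{e_1}\ge r_{e_2}\ge\cdots$. Then $r_{e_k}\le B/\varphi(k)$.

Call $e_k$ *open* while $u_{e_k}<1/k$. If $e_k$ is not open, then $k_{e_k}\le k$ and $\rho_{e_k}\ge2r_{e_k}$. By (5), each failure therefore adds a total of at least $1/(2\bar c)$ to the open pairs. However, $u_{e_k}$ starts at $1/\bar c$ and grows in steps of at most $1/\bar c$. Thus it receives at most $1/k$ in the iterations in which it is open. It follows that there are at most $2\bar cH$ failures.

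The algorithm therefore stops at a budget of at most $2\,\mathrm{OPT}$. Bit lengths are bounded as in Theorem 4. □

### 4.3 Soft Margins

The soft-margin numerators $\|(v_e,\xi_e)\|$ need not satisfy the triangle inequality, so Lemma 1 does not apply. We still have the following elementary bound.

**Proposition 6** *The soft-margin problem with any symmetric norm has a polynomial-time algorithm with ratio $(1+\epsilon)\varphi(\bar c)$.*

*Proof* Form (6) with $\tilde s_e$ and $(v_e,\xi_e)$ in place of $s_e$ and $v_e$, and with all targets equal to $B$. By scaling, the system is feasible whenever some solution has $\|\tilde r\|_\infty<B$. The infimum of $\|\tilde r\|_\infty$ is at least $1/(1+\max_i\|x_i\|_1)$, as in (1). It is at most $\sqrt m$, as we see from $W=0$ and $\xi_{ei}=y_i^e$. A geometric search over $B$ thus approximates it within $1+\epsilon$. Finally, $\|\tilde r\|_\infty\le N(\tilde r)\le\varphi(\bar c)\|\tilde r\|_\infty$. □

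## 5 Limits of Approximation

We first prepare a hard family of linear systems. Then we show how to encode linear constraints in the margins of chosen class pairs, and apply this encoding to both models.

### 5.1 Sparse Solutions of Linear Systems

Gaps of the form $2^{\log^{1-\epsilon}n}$ for sparse solutions of linear systems and related problems are classical (Arora et al (1997); Amaldi and Kann (1998)). We need a nearly linear gap that survives small violations of the constraints. This is only a tool here, and we prove it to keep the paper self-contained. The use of expanding graphs to create large gaps follows Umans (1999). Hashing in a gap reduction appears in Marx (2013), and short lists of local assignments appear in Barto and Kozik (2022). Our linear system is of the type of Sherali and Adams (1990).

**Lemma 7 (Guruswami et al (2009), Theorem 3.3)** *Let $P$ be irreducible of degree $\nu$ over $\mathbf F_q$, and let $h,l$ be positive integers. For $\alpha\in\mathbf F_q$, define*

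$$
g_\alpha(f)=\big((f^{h^j}\bmod P)(\alpha)\big)_{j=0}^{l-1}\in\mathbf F_q^l.
$$

*Every set $S$ of at most $h^l$ polynomials of degree less than $\nu$ over $\mathbf F_q$ satisfies*

$$
\sum_{\alpha\in\mathbf F_q}|g_\alpha(S)|\ge\big(q-(\nu-1)(h-1)l\big)|S|.
$$

If $h$ is a power of the characteristic, the maps $g_\alpha$ are additive, as observed by Cheraghchi (2009). In fixed characteristic, $P$ can be found in deterministic polynomial time (Shoup (1990)).

**Definition 3 (Marked system)** A *marked system* is a system $Az\ge a$ with entries in $\{0,\pm1\}$ and variables $z_1,\dots,z_V$, of which the first $M$ are called marked. A *$\delta$-solution* is a real vector that violates no inequality by more than $\delta$.

**Lemma 8** *Fix $\epsilon>0$. Given a marked system and positive integers $K\le M^\epsilon$, $M^{1-\epsilon}\le L\le M$ and $D=1/\delta$, it is NP-hard to distinguish the following cases.*

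- *Yes: there is a 0–1 solution with at most $K$ marked variables equal to 1.*
- *No: every $\delta$-solution has at least $L$ marked variables of value at least $\delta$.*

*We may require that $M$ is a square exceeding any given constant, and that $D$ and the size of the system are polynomial in $M$.*

*Proof* One-in-three satisfiability without negations is NP-complete (Garey and Johnson (1979), problem LO4). Exactly one of three bits is 1 if and only if their sum is 1 modulo 3. Hence, after padding with zeros, the following problem is NP-hard: given $f_0,f_1,\dots,f_\nu\in\mathbf F_3^\nu$, with $\nu$ a large power of 2, decide whether $f_0$ is a subset sum of $f_1,\dots,f_\nu$. We regard these vectors as polynomials of degree less than $\nu$.

*Two families of maps.* Fix a large integer $l$. Choose powers $h,q$ of 3 with $\nu^l\le h<3\nu^l$ and $4\nu hl\le q<12\nu hl$, and put $L=h^l$. Let $\mathcal G$ be the indexed family of the $q$ additive maps in Lemma 7. Then

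$$
\sum_{g\in\mathcal G}|g(S)|\ge\tfrac34qL\quad\text{whenever }|S|=L. \tag{8}
$$

Let $Q$ be the least power of 3 above $\nu L^4$, and let $\mathcal F$ consist of the evaluations $f\mapsto f(\alpha)$, $\alpha\in\mathbf F_Q$. Distinct polynomials of degree less than $\nu$ agree at fewer than $\nu$ points. So on any set of at most $L^2$ vectors, some member of $\mathcal F$ is injective. Let $\mathcal H$ be the disjoint union of $\mathcal F$ and $\mathcal G$.

*The system.* Take a complete binary tree with leaves $1,\dots,\nu$. For each node $u$ and each $g\in\mathcal H$, introduce a symbol $X_{u,g}$ with values in the codomain of $g$. Consider the relations

- $(X_{i,g},X_{i,g'})\in\{(0,0),(g(f_i),g'(f_i))\}$ for each leaf $i$ and all $g,g'\in\mathcal H$;
- $X_{u,g}=X_{u',g}+X_{u'',g}$ for each node $u$ with children $u',u''$;
- $X_{\mathrm{root},g}=g(f_0)$.

A *window* is a nonempty set of at most nine symbols. An assignment to a window is *admissible* if it satisfies every relation whose symbols all lie in the window. For each window $I$ and each admissible assignment $\alpha$, we have a variable $z_{I,\alpha}$. We impose

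$$
z_{I,\alpha}\ge0,\qquad\sum_\alpha z_{I,\alpha}=1,\qquad\sum_{\alpha:\ \alpha|_J=\alpha'}z_{I,\alpha}=z_{J,\alpha'}\quad(J\subsetneq I),
$$

writing each equation as two inequalities. Mark the variables of the windows $\{X_{u,g}\}$ with $g\in\mathcal G$. Add unused marked variables until $M$ is the least square that is at least $2\nu q^{l+1}$. Put $K=2\nu q$ and $D=16V\nu^4$.

For fixed $l$, the construction takes polynomial time. The orders of $M$, $K$ and $L$ are $\nu^{(l+1)^2+1}$, $\nu^{l+2}$ and $\nu^{l^2}$. So the required inequalities hold when $l$ and then $\nu$ are large.

*The Yes case.* Suppose that a subset sums to $f_0$. Give $X_{u,g}$ the image under $g$ of the part of this sum that lies below $u$. The corresponding point masses form a 0–1 solution with $(2\nu-1)q\le K$ marked ones.

*The No case.* Let $z$ be a $\delta$-solution with fewer than $L$ marked variables of value at least $\delta$. We show that $f_0$ is a subset sum.

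For a window $I$, normalize the positive part of $z_I=(z_{I,\alpha})_\alpha$ to a probability distribution $P_I$. Taking the positive part changes $z_I$ by at most $V\delta$ in the $\ell_1$-norm, and normalizing changes it by at most $2V\delta$. Hence, for $J\subseteq I$, the marginal of $P_I$ on $J$ is within $4V\delta$ of $z_J$ in the $\ell_1$-norm.

Put $\kappa=8V\delta$. For $g\in\mathcal G$, call a value of $X_{u,g}$ *heavy* if it has a marked variable of value at least $\delta$. The preceding estimate gives two facts.

(a) An event concerning the symbols in $J$ has the same probability, up to $\kappa$, in any two windows containing $J$.

(b) For $g\in\mathcal G$, the symbol $X_{u,g}$ is heavy with probability at least $1-\kappa$ in every window containing it.

We prove the following claim by induction on the height $j$ of a node $u$. There is a set $S_u$ of fewer than $L$ subset sums of the vectors below $u$ such that, for all $g,g'\in\mathcal H$ and in every window containing $X_{u,g}$ and $X_{u,g'}$,

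$$
\Pr\big[(X_{u,g},X_{u,g'})=(g(f),g'(f))\text{ for some }f\in S_u\big]\ge1-\epsilon_j,\qquad \epsilon_j=(12^j-1)\kappa. \tag{9}
$$

For a leaf $i$, take $S_i=\{0,f_i\}$. Now let $u$ have children $u',u''$ of height $j$, and put $U=S_{u'}+S_{u''}$. The set $U\cup S_{u'}\cup S_{u''}$ has fewer than $L^2$ elements, so some $g_0\in\mathcal F$ is injective on it.

Let $I(g,g')$ be the window formed by the nodes $u,u',u''$ and the maps $g_0,g,g'$. Apply (9) to both children, with the pairs $(g_0,g)$ and $(g_0,g')$. For each child, the two vectors obtained coincide, because $g_0$ is injective. By additivity, with probability at least $1-4\epsilon_j$ in $I(g,g')$,

$$
(X_{u,g_0},X_{u,g},X_{u,g'})=(g_0(f),g(f),g'(f))\quad\text{for some }f\in U. \tag{10}
$$

Let $S_u$ consist of those $f\in U$ for which $\psi(f)$ is a heavy value of $X_{u,\psi}$ for at least half of the maps $\psi\in\mathcal G$. Suppose that $S_u$ had a subset $S$ of size $L$. By (8), there would be at least $3qL/4$ distinct pairs $(\psi,\psi(f))$ with $f\in S$. At most $qL/2$ of them would not be heavy. This leaves at least $qL/4\ge L$ heavy values, contrary to our assumption. Hence $|S_u|<L$.

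For $\psi\in\mathcal G$, let $C_\psi$ be the event that $X_{u,g_0}=g_0(f)$ for some $f\in U$ such that $\psi(f)$ is not heavy. In the window $I(\psi,\psi)$, the events $C_\psi$ and (10) together imply that $X_{u,\psi}$ is not heavy. By (b), $C_\psi$ has probability at most $4\epsilon_j+\kappa$ there. By (a), it has probability at most $4\epsilon_j+2\kappa$ in $I(g,g')$.

If $X_{u,g_0}\in g_0(U\setminus S_u)$, then at least half of the events $C_\psi$ occur. By Markov's inequality, this has probability at most $8\epsilon_j+4\kappa$ in $I(g,g')$. Combining this with (10), and using (a) once more, we see that the event in (9) fails with probability at most $12\epsilon_j+5\kappa\le\epsilon_{j+1}$ in every window containing its two symbols. This proves the claim.

At the root, $\epsilon_j\le\nu^4\kappa=1/2$. Choose $g\in\mathcal F$ that is injective on $S_{\mathrm{root}}\cup\{f_0\}$. Since $X_{\mathrm{root},g}$ always equals $g(f_0)$, inequality (9) gives $f_0\in S_{\mathrm{root}}$. □

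### 5.2 Data Sets with Prescribed Class-pair Constraints

Each training instance constrains $c-1$ class pairs. The next construction makes it significant for only one of them.

**Definition 4 (Template)** A *template* consists of a set $E_0\subseteq E$ that meets every class, and a nonempty finite set $X_e\subset\mathbf Z^d$ for each $e\in E_0$. For $u_1,\dots,u_c\in\mathbf R^d$ and $e=(y,y')\in E_0$, put

$$
\sigma_e(u)=\min_{x\in X_e}(u_y-u_{y'})^\top x,\qquad\gamma_e(u)=\frac{\|u_y-u_{y'}\|}{\sigma_e(u)},
$$

where $\gamma_e$ is defined when $\sigma_e>0$. For a positive integer $T$, the training set $Z(T)$ in $\mathbf Z^{d+c}$ contains, for each $e=(y,y')\in E_0$ and each $x\in X_e$, the two instances

$$
\big(x,\;T^2(\mathbf 1_y+\mathbf 1_{y'})\big)\text{ with label }y,\qquad\big(-x,\;T^2(\mathbf 1_y+\mathbf 1_{y'})\big)\text{ with label }y'.
$$

We say that these instances *belong to* $e$.

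**Lemma 9** *(i) Let $W$ be any classifier, and let $u_y$ consist of the first $d$ coordinates of $w_y$. For the pair $e=(y,y')\in E_0$, the signed scores of the two instances arising from $x\in X_e$ add up to $2(u_y-u_{y'})^\top x$. Thus, if $W$ is separating, then $\sigma_e(u)\ge s_e(W)>0$ and $r_e(W)\ge\gamma_e(u)$.*

*(ii) Conversely, let $u$ be given, and let $H\ge1$ bound all $\|u_y-u_{y'}\|$ and all $\|x\|$ in the template. Suppose that $T\ge2H^2$, and put $w_y=(u_y,\mathbf 1_y/T)$ and $b_y=0$. For any pair $e$, every instance in $Z_e$ that does not belong to $e$ has signed score at least $T/2$. Moreover:*

- *if $e\notin E_0$, then $r_e(W)\le6H/T$;*
- *if $e\in E_0$ and $\sigma_e(u)\ge1/H$, then $s_e(W)=\sigma_e(u)$ and $r_e(W)\le\gamma_e(u)+2H/T$.*

*Proof* In (i), the biases and the last $c$ coordinates cancel in the sum. Also $\|v_e\|\ge\|u_y-u_{y'}\|$.

In (ii), we have $\|v_e\|\le\|u_y-u_{y'}\|+2/T\le3H$. An instance belonging to $e$ has signed score $(u_y-u_{y'})^\top x\le H^2$. Any other instance in $Z_e$ receives $T$ from the last $c$ coordinates. Its signed score is therefore at least $T-H^2\ge T/2\ge H^2$. The assertions follow. □

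From now on, we write the members of $X_e$ as linear forms, evaluated at $u_y-u_{y'}$.

As a first application, consider RGMNSVM, which is problem (ANpS) of Kusunoki and Tatsumi (2023). For $p>1$, it is equivalent to

$$
\text{minimize}\quad\sum_{e\in E}\|v_e\|\,r_e(W)^{p-1}\qquad\text{subject to}\quad s_e(W)\ge1,\ e\in E. \tag{11}
$$

**Proposition 10** *For every $p>1$ and every positive integer $R$, there is a three-class data set with $\mathrm{OPT}\le6$ for the $\ell_p$-norm on which every optimum of (11) has $\|r\|_p>R/2$.*

*Proof* Use coordinates $(t,z,\zeta)$, the form $\psi=z-R\zeta$, and an integer $G\ge6(R+3)^p$. Let

$$
X_{(1,3)}=\{t,\ t+G\psi\},\qquad X_{(1,2)}=\{t,\ t-G\psi\},\qquad X_{(2,3)}=\{\zeta\},
$$

and take $T$ sufficiently large.

We apply Lemma 9(ii) twice, with $u_1-u_2=(1,0,0)$. The choice $u_2-u_3=(0,0,1/(2GR))$ gives $\gamma_{(1,2)}=\gamma_{(2,3)}=1$ and $\gamma_{(1,3)}\le3$. Hence $\mathrm{OPT}\le6$. The choice $u_2-u_3=(0,R,1)$ gives $\sigma_e=1$ for all three pairs. Hence the optimal value of (11) is at most $3(R+3)^p$.

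Now let $W$ be feasible for (11) with $r_{(2,3)}\le R/2$. By Lemma 9(i), the vector $\alpha=u_2-u_3$ satisfies $\zeta(\alpha)\ge1$ and $\|\alpha\|\le R\zeta(\alpha)/2$. So $\psi(\alpha)\le-R/2$. Adding the positive values of the two forms that contain $\psi$, we get

$$
t(u_1-u_3)+t(u_1-u_2)>-G\psi(\alpha)\ge GR/2.
$$

The form $t$ forces $r_{(1,2)},r_{(1,3)}\ge1$. Thus the objective of (11) exceeds $GR/2\ge3(R+3)^p$, and $W$ is not optimal. □

On the same data sets, Theorem 4 gives the ratio $(1+\epsilon)2^{1/p}$.

### 5.3 Hard Margins

**Theorem 11** *Fix $\epsilon>0$ and a symmetric norm for each $c$. Unless P = NP, the hard-margin problem has no polynomial-time algorithm with ratio $\Lambda c^{-\epsilon}$ for all large $c$. This holds even if the inputs are integer vectors whose number, dimension and entries are polynomially bounded in $c$.*

*Proof* Take a system from Lemma 8 with parameter $\epsilon/3$. We use the $c=2M+1$ classes $*,P_1,\dots,P_M,O_1,\dots,O_M$. The template has dimension $d=1+V+M$, with coordinates $(t,z_1,\dots,z_V,\zeta_1,\dots,\zeta_M)$. Put $R=2c^2$ and $G=24R^2Dd$. For each $k\in\{1,\dots,M\}$, define a template as follows.

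- For $j\le M$, the pair $(*,O_j)$ has $G$ times the following forms: the form $t$; the form $D(Az-at)_l+t$ for every row $l$; and the form $Dz_i+t-6DR\zeta_i$ for every $i\le M$.
- For $i\le M$, the pair $(*,P_i)$ has $G$ times the forms $\zeta_i$ and $t-2Dz_i$.
- For $i\le M$ and $j\le k$, the pair $(P_i,O_j)$ has the single form $R\zeta_i$.

Let $H$ be $24D+d$ plus the largest $\ell_1$-norm of a form. We use the training set $Z(T)$ with $T=12H^2c^2$. All numbers are polynomially bounded in $c$.

*The Yes case.* Let $z$ be the sparse 0–1 solution. Put $u_{O_j}=0$. Let $u_*$ have $t=1$, the given $z$, and $\zeta_i=(z_i+\delta)/(12R)$. Let $u_{P_i}$ have the same coordinate $z_i$ as $u_*$, half of its coordinate $\zeta_i$, and zeros elsewhere.

All coordinates lie in $[0,1]$, so all differences have norm at most $d$. Each form of the first two types has value at least $G\delta/(24R)=Rd$. These pairs therefore have $\gamma_e\le1/R$. A pair $(P_i,O_j)$ with $j\le k$ has $\sigma_e=(z_i+\delta)/24\ge1/H$ and $\gamma_e\le24z_i+1/R$.

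By Lemma 9(ii), there is a separating classifier with $r_e\le c^{-2}$ on all but at most $kK$ pairs, and $r_e\le24+c^{-2}$ on those pairs. Consequently,

$$
\mathrm{OPT}\le24\varphi(kK)+1\le25K\varphi(k). \tag{12}
$$

*The No case.* Let $W$ be separating, and define $u$ as in Lemma 9(i). Then all forms have positive values. Fix $j\le k$, put $\alpha=u_*-u_{O_j}$, and rescale $W$ so that $t(\alpha)=1$. The vector $z=z(\alpha)$ is a $\delta$-solution. So $z_i\ge\delta$ for at least $L$ indices $i\le M$.

For such an $i$, put $\alpha'=u_*-u_{P_i}$ and $\alpha''=\alpha-\alpha'=u_{P_i}-u_{O_j}$. Since $\zeta_i(\alpha')>0$,

$$
R\zeta_i(\alpha'')<R\zeta_i(\alpha)<\frac{z_i+\delta}{6}\le\frac{z_i}{3}.
$$

Since $z_i(\alpha')<\frac\delta2t(\alpha')$,

$$
\frac32\|\alpha''\|\ge z_i(\alpha'')-\frac\delta2t(\alpha'')>z_i-\frac\delta2\ge\frac{z_i}{2}.
$$

Hence $r_{(P_i,O_j)}\ge\|\alpha''\|/(R\zeta_i(\alpha''))>1$. Every separating classifier thus has at least $kL$ pairs with $r_e\ge1$.

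*The gap.* Some $k\le M=\lfloor c/2\rfloor$ attains $\Lambda$. For this $k$, inequality (2) gives

$$
\frac{\varphi(kL)}{25K\varphi(k)}\ge\frac{\Lambda L}{50cK}\ge\frac{\Lambda c^{-2\epsilon/3}}{150}>\Lambda c^{-\epsilon} \tag{13}
$$

when $M$ is large.

Suppose that an algorithm has the stated ratio. For each $k\le M$, check separability by linear programming, and run the algorithm if the data are separable. Answer Yes if some output has fewer than $kL$ pairs with $r_e\ge1$. This never happens in the No case. In the Yes case, (12) and (13) give an output with $N(r)<\varphi(kL)$, for which it does happen. Therefore P = NP. □

The construction also shows that Theorem 3 is sharp up to a constant depending on $p$. Apply it with $k=1$ and $D=M+1$ to the single inequality $z_1+\dots+z_M\ge1$. Every $\delta$-solution has some $z_i\ge\delta$, so every separating classifier has some $r_e\ge1$. On the other hand, the $M$ unit solutions give classifiers for which the average of $r_e^p$ is at most $25^p/M+c^{-2p}$ on every pair. Thus, for fixed $p\ge1$, the factor in Theorem 3 must be of order $c$.

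### 5.4 Soft Margins

In the preceding proof, each marked variable needed a class of its own. With slack variables, a class pair is enough. This is why the exponent doubles.

**Theorem 12** *Fix $\epsilon>0$ and a symmetric norm for each $c$. Unless P = NP, the soft-margin problem has no polynomial-time algorithm with ratio $\varphi(\bar c)c^{-\epsilon}$ for all large $c$. The inputs may be restricted as in Theorem 11.*

*Proof* Take a system from Lemma 8 with parameter $\epsilon/5$, and write its marked variables as $z_{ij}$ with $1\le i,j\le\sqrt M$. We use the classes $*$, $0$, $P_i$ and $O_j$. Then $c=2\sqrt M+2$ and $M\le\bar c\le8M$.

The template has dimension $d=1+V$ and coordinates $(t,z)$. Put $\psi_{ij}=t-Dz_{ij}$. We use $G=8c^2d$ times the following forms.

- The pair $(*,0)$ has $t$ and all $D(Az-at)_l+t$.
- The pair $(*,P_i)$ has $\psi_{ij}$ for all $j$.
- The pair $(O_j,0)$ has $\psi_{ij}$ for all $i$.
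- The pair $(P_i,O_j)$ has the single form $\psi_{ij}$.

Choose $H$ and $T$ as in Theorem 11. In $Z(T)$, repeat each instance of the first three types $c^4$ times.

*The Yes case.* Put $u_0=0$, $u_{O_j}=(1/4,0)$, $u_{P_i}=(3/4,z)$ and $u_*=(1,z)$. Define $W$ as in Lemma 9(ii). Every form has value at least $G/4$, except on the at most $K$ pairs $(P_i,O_j)$ with $z_{ij}=1$. On all other pairs, $\xi_e=0$ gives $\tilde r_e\le c^{-2}$.

On an exceptional pair, give each of the two instances belonging to it a slack of magnitude $T$, with the sign of that instance. Set the other slacks to zero. Then $\tilde s_e\ge T/2$ and $\|(v_e,\xi_e)\|\le3H+\sqrt2\,T\le2T$, so $\tilde r_e\le4$. Hence $\mathrm{OPT}\le4K+1\le5K$.

*The No case.* Consider any feasible $(W,\xi)$, and define $u$ as in Lemma 9(i). An instance with nonpositive signed score needs a slack of magnitude at least $\tilde s_e$. So $J$ such instances in $Z_e$ force $\tilde r_e\ge\sqrt J$. By Lemma 9(i), a nonpositive form of one of the first three types therefore forces some $\tilde r_e\ge c^2$.

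Suppose instead that all these forms are positive. Then $u_*-u_0$, divided by its coordinate $t$, gives a $\delta$-solution. Hence $\psi_{ij}(u_*-u_0)\le0$ for at least $L$ pairs $(i,j)$. In the decomposition

$$
u_*-u_0=(u_*-u_{P_i})+(u_{P_i}-u_{O_j})+(u_{O_j}-u_0),
$$

the form $\psi_{ij}$ is positive on the first and last terms. For these $L$ pairs it is thus negative on the middle term, and $\tilde r_{(P_i,O_j)}\ge1$.

*The gap.* In the No case, every feasible solution has some $\tilde r_e\ge c^2$ or at least $L$ pairs with $\tilde r_e\ge1$. Both conditions can be checked in polynomial time, and each implies $N(\tilde r)\ge\varphi(L)$. By (2), for large $M$,

$$
\frac{\varphi(L)}{5K}\ge\frac{\varphi(\bar c)L}{80MK}\ge\frac{\varphi(\bar c)c^{-4\epsilon/5}}{80}>\varphi(\bar c)c^{-\epsilon}.
$$

So in the Yes case, an algorithm with the stated ratio returns a solution that meets neither condition. It distinguishes the two cases, and P = NP. □

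## 6 Concluding Remarks

We have determined the best polynomial-time approximation ratio, up to a factor $c^\epsilon$, for every scalarization of MMSVM by a symmetric norm. For the $\ell_p$-norm, it is $c^{1/p}$ with hard margins and $c^{2/p}$ with soft margins. The hard-margin model is easier because the lengths of its class-pair weight vectors form a metric on $c$ points. Slack variables remove this restriction.

Some questions remain. Our guarantees concern the margin objective in the worst case, and we have not examined the test error or the practical speed of the algorithms. The hardness results need a growing number of classes, since for fixed $c$ one can apply Lemma 2 to a geometric grid of targets. They also use a growing input dimension, and better ratios may be possible in low dimensions. Finally, it would be useful to find a soft-margin model that preserves the triangle inequality, so that the method of Section 3 applies to it.
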